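# Learning Minimal Separating Automata with Queries Polynomial in the Number of Blanks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incomplete teacher (iMAT) may answer a membership query with a blank, and checks hypotheses only on the words it can classify. Existing algorithms find a minimum-size DFA that agrees with such a teacher, but their known query bounds are exponential in its number of states $n$. Assuming only that some DFA agrees with the teacher, we give a deterministic learner that returns a minimum-size one after $O(k(n+b)^2m^2\log m)$ queries. Here $k$ is the alphabet size, $m$ bounds the length of the counterexamples, and $b$ counts the blank words of length at most $m$. If the teacher has only $b$ blank words altogether, a second learner needs $O(k(n+m)^3(b+1)^{3/2})$ queries. Both run in polynomial time apart from calls to a SAT solver. Up to factors polynomial in $n$ and $m$, the exponent $2$ of $b$ is optimal among all learners, and the exponent $3/2$ is optimal among learners whose hypotheses have size polynomial in $n$.

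**Keywords and phrases** Finite Automata, Active Learning, Incomplete Teachers, Query Complexity

## 1 Introduction

Angluin's $\mathtt{L}^\star$ algorithm [1] comes with two guarantees: it returns the smallest automaton for the Teacher's language, and it asks polynomially many questions. Both rest on a Teacher who can classify every word.

Moeller, Wiener, Solko-Breslin, Koch, Foster and Silva [16] study a weaker Teacher, the *incomplete* Minimally Adequate Teacher (iMAT). It holds disjoint sets $L_+$ and $L_-$ and answers with a blank on all other words. Their main result [16, Theorems 10 and 11] recovers the first guarantee: if some DFA separates $L_+$ from $L_-$, then their algorithm $\mathtt{L}^\star_\square$ terminates with a smallest one. It gives no bound on the number of queries. The more recent algorithm $L^\#_\square$ of Laumen, Snel and Vaandrager [13] does have a bound. For a smallest separator with $n$ states over $k$ letters, it makes $O(kn2^{kn\log n})$ membership queries and at most $2^{(k-1+o(1))n\log n}$ validity queries.

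These guarantees are the same for a Teacher who is missing ten answers as for one who is missing nearly all of them. Trying every way to fill in $b$ blanks does not help much, because there are $2^b$ ways. Nor can the blanks be filled in arbitrarily, since their values determine how small the automaton can be.

This paper shows that the cost of blanks is polynomial and determines its exponent. The main idea is to *repair* the automaton that a solver proposes before showing it to the Teacher. The repair adds no states, and it ensures that every counterexample yields one of polynomially many facts.

Let $m$ bound the length of the counterexamples. We make the following contributions:

1. Under the same assumption as [16], we learn a smallest separator with $O(k(n+b)^2m^2\log m)$ queries, where $b$ is the number of blank words of length at most $m$ (Sections 3 and 4). The sets $L_+$ and $L_-$ need not be regular, and there may be infinitely many blanks.
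2. We give a variant with the same total that makes only $m+O(kn\log 2n)$ validity queries, whatever the value of $b$. This variant may take exponential time (Section 4.1).
3. For Teachers with only $b$ blank words altogether, we learn a smallest separator with $O(k(n+m)^3(b+1)^{3/2})$ queries (Sections 5 and 6).
4. We construct binary Teachers, with $n$ polylogarithmic in $b$, that require $\Omega((b/\log b)^2)$ queries in the first setting and $\Omega((b/\log b)^{3/2})$ in the second, even from randomized Learners (Section 7). Hence neither exponent can be lowered at the price of a factor polynomial in $n$ and $m$. For the exponent $3/2$, this conclusion concerns Learners with hypotheses of size polynomial in $n$.

We begin by recalling the framework.

## 2 The iMAT Framework

### 2.1 Automata, Teacher, and Solver

Fix an alphabet $\Sigma$ with $k$ letters. All DFAs are complete, and $|H|$ is the number of states of $H$. We write $H[w]$ for the state reached on the word $w$, and $H(w)\in\{+,-\}$ for the verdict on $w$. We write $H(y,z)$ for the verdict on $z$ when $H$ starts in state $y$.

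We describe a Teacher by a map $f\colon\Sigma^*\to\{+,-,\square\}$, which is $+$ on $L_+$, $-$ on $L_-$, and $\square$ on the remaining words, the *blanks*. A *counterexample* to $H$ is a non-blank word $c$ with $H(c)\neq f(c)$. A *separator* is a DFA with no counterexample. The Learner has two queries.

**Membership:** Given $w$, the Teacher returns $f(w)$.

**Validity:** Given $H$, the Teacher confirms that $H$ is a separator or returns a counterexample of its choice.

We assume throughout that a separator exists, and we let $n$ be the least size of one. We let $m$ be the length of the longest counterexample that the Teacher returns during a run, or $2$ if that is larger. Our Learners are not told $n$, $m$, or the number of blanks.

As in [16], the Learner also has a Solver. Ours takes a finite set of labeled words and an integer $j$. It returns a $j$-state DFA that agrees with the non-blank labels, or reports that there is none. This is an NP search problem [6] with standard SAT encodings [10]. Solver calls are not counted as queries.

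### 2.2 Data Structures

The Learner keeps a *record* of all words whose labels it knows, including the counterexamples. It never queries a recorded word. A DFA is *consistent* if it agrees with every non-blank label in the record.

▶ **Definition 1** (Clean and apart). *Let $T$ be the set of prefixes of recorded blanks. Let $Z$ consist of $\varepsilon$ and the suffixes of recorded blanks. A word is* clean *if it is not in $T$. Words $u$ and $v$ are* apart *if, for some $z$, the words $uz$ and $vz$ are recorded with opposite non-blank labels.*

Apartness is taken from $L^\#$ [20]. Every extension of a clean word is clean, and so is not a recorded blank. As the record grows, words that are apart stay apart, and a word that has stopped being clean never becomes clean again.

▶ **Lemma 2.** *If $H$ is consistent and $u,v$ are apart, then $H[u]\neq H[v]$. A set of pairwise apart words has at most $n$ elements, and a smallest consistent DFA has at most $n$ states.*

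Proof. If $z$ witnesses apartness, then $H(uz)\neq H(vz)$. The other claims follow because a smallest separator is consistent. ◀

The size of a smallest consistent DFA never decreases. We can therefore obtain one in each round of a run with one Solver call per round and at most $n$ further calls in total.

We analyze counterexamples by binary search, following Rivest and Schapire [18]. Given words $w_0,\dots,w_s$ with $f(w_s)\neq f(w_0)$, to *bisect* the sequence is to find and record adjacent words with
$$f(w_{j-1})=f(w_0)\neq f(w_j).$$
We do this by maintaining an interval whose left end has label $f(w_0)$ and whose right end does not. It takes $O(\log(s+1))$ membership queries. The label $f(w_j)$ may be a blank.

## 3 $\mathtt{R}_{\mathrm{short}}$: a Learner that Repairs its Hypotheses

The Learner $\mathtt{R}_{\mathrm{short}}$ is shown in Figure 1. It keeps a length bound $\ell$ and a set $P$ of words called *nodes*. Its set of *rows* is
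$$F=\{u\in P\cup P\Sigma : |u|\le\ell\}.$$

> 1. Set $\ell\leftarrow0$ and $P\leftarrow\{\varepsilon\}$.
> 2. Apply the first applicable rule below, until none applies.
>    - (a) If $T\not\subseteq P$, add $T$ to $P$.
>    - (b) If $uz$ is unrecorded for some $u\in F$ and $z\in Z$ with $|uz|\le\ell$, query it.
>    - (c) If some $u\in F\setminus P$ is apart from every clean node of length $|u|$, add $u$ to $P$.
> 3. Get a smallest consistent DFA $H$ from the Solver, and compute its repair $\hat H$.
> 4. If the record contains a counterexample to $\hat H$, call it $c$. Otherwise make a validity query for $\hat H$. Return $\hat H$ if it succeeds, and let $c$ be the counterexample if it fails.
> 5. If $|c|>\ell$, set $\ell\leftarrow|c|$. Otherwise bisect the trail of $c$. In both cases, go to Step 2.

**Figure 1** The Learner $\mathtt{R}_{\mathrm{short}}$. Repairs and trails are defined below.

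A *round* is one pass through Steps 2–5. When we analyze a round, $T$, $Z$, "clean", "apart" and "recorded" refer to the record at Step 3 unless we say otherwise.

After Step 2, every row $u\notin P$ is clean, and some clean node of the same length is not apart from it. Choose such a node and call it $\rho(u)$. For $u\in P$, put $\rho(u)=u$.

▶ **Definition 3** (Repair). *Let $Y=\{H[p]:p\in P\}$. For each $y\in Y$, choose a shortest node $p_y$ with $H[p_y]=y$. The* repair *$\hat H$ has state set $Y$, takes its initial state and accepting states from $H$, and has transitions*
$$\hat\delta(y,a)=\begin{cases}H[\rho(p_ya)]&\text{if }|p_y|<\ell,\\ y&\text{otherwise.}\end{cases}$$

Clearly $|\hat H|\le|H|$. The node chosen for the initial state is $\varepsilon$. Since $\rho$ preserves length,
$$|p_{\hat\delta(y,a)}|\le|p_y|+1.\tag{1}$$
The repair need not be consistent, which is why Step 4 checks the record first.

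▶ **Definition 4** (Trail). *Let $c=a_1\cdots a_t$ with $t\le\ell$. Put $y_i=\hat H[a_1\cdots a_i]$ and $z_i=a_{i+1}\cdots a_t$. The* trail *of $c$ is the sequence $\alpha_0,\beta_1,\alpha_1,\dots,\beta_t,\alpha_t$, where*
$$\alpha_i=p_{y_i}z_i,\qquad\beta_i=\rho(p_{y_{i-1}}a_i)\,z_i.$$

By (1) we have $|p_{y_i}|\le i$. So the trail is well defined, it starts with $\alpha_0=c$, and none of its words is longer than $c$. It follows that all nodes and recorded words have length at most $\ell$ throughout Step 2. In particular, Step 2 always finishes.

### 3.1 Example

Let $\Sigma=\{a\}$. Suppose that the word $a$ is blank, and that every other word is positive if its length is even and negative if it is odd. The first round records $\varepsilon$ and proposes the DFA that accepts everything. If the Teacher answers $aaa$, then $\ell$ becomes $3$.

The second round discovers the blank, so $T=Z=\{\varepsilon,a\}$. Rule (c) adds the clean nodes $aa$ and $aaa$. The Solver returns the two-state cycle, the repair leaves it unchanged, and the Teacher accepts it. Filling in the blank with $+$ would have required four states.

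## 4 Correctness of $\mathtt{R}_{\mathrm{short}}$

Bisection could stop at a blank that we already knew, and then we would have learned nothing. To exclude this, we first show that the repair preserves the behavior of $H$ on suffixes of recorded blanks.

▶ **Lemma 5** (Preservation). *If $y\in Y$, $z\in Z$ and $|p_y|+|z|\le\ell$, then $\hat H(y,z)=H(y,z)$.*

Proof. We use induction on $|z|$. The case $z=\varepsilon$ holds by definition. Let $z=az'$, so that $z'\in Z$ and $u=p_ya$ is a row. By (1), the induction hypothesis applies to the state $H[\rho(u)]$ and the word $z'$. Hence $\hat H(y,z)=H(\rho(u)z')$. Since $H(y,z)=H(uz')$, we are done if $\rho(u)=u$.

Otherwise $u$ and $\rho(u)$ are clean rows of the same length. Rule (b) has recorded $uz'$ and $\rho(u)z'$. Neither word is blank, because the rows are clean. Their labels are equal, because the rows are not apart. As $H$ is consistent, $H(\rho(u)z')=H(uz')$. ◀

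We say that a round *splits* two words if they are not apart at Step 3 but are apart when the round ends.

▶ **Lemma 6** (Progress). *Let $c$ be a counterexample to $\hat H$ with $|c|\le\ell$. Then the last word of its trail has a label other than $f(c)$. Bisecting the trail records a new blank or splits a row from a node.*

Proof. We first claim that
$$\text{if }z_i\in Z,\text{ then }f(\alpha_i)\neq f(c)\text{ and, for }i\ge1,\ f(\beta_i)\neq f(c).\tag{2}$$
Both words have the form $pz_i$ for a node $p$ with $|p|\le i$ and $H[p]=y_i$. Rule (b) has recorded such a word, so its label is either $\square$ or $H(y_i,z_i)$. By Lemma 5,
$$H(y_i,z_i)=\hat H(y_i,z_i)=\hat H(c)\neq f(c).$$
This proves (2). Since $z_t=\varepsilon\in Z$, it also proves the first assertion.

Bisection returns adjacent words, of which only the first has label $f(c)$. Suppose that no new blank is recorded. There are two cases.

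- *The words are $\alpha_{i-1}$ and $\beta_i$.* With $u=p_{y_{i-1}}a_i$, they are $uz_i$ and $\rho(u)z_i$. They differ, so $u\notin P$ and $\rho(u)$ is clean. Thus $\beta_i$ was not a recorded blank, and its label is the opposite of $f(c)$. The round splits $u$ from $\rho(u)$.
- *The words are $\beta_i$ and $\alpha_i$.* Since $f(\beta_i)=f(c)$, claim (2) gives $z_i\notin Z$. Thus $\alpha_i$ was not a recorded blank, and its label is the opposite of $f(c)$. The nodes $\rho(p_{y_{i-1}}a_i)$ and $p_{y_i}$ are now apart. Both reach $y_i$ in $H$, so by Lemma 2 they were not apart at Step 3. ◀

▶ **Theorem 7** (Correctness and termination). *If a separator exists, then $\mathtt{R}_{\mathrm{short}}$ terminates and returns a separator with $n$ states. All its hypotheses have at most $n$ states.*

Proof. By Lemma 2, $|\hat H|\le|H|\le n$ in every round. A hypothesis that the Teacher accepts is therefore a smallest separator.

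A hypothesis is submitted only if it classifies all earlier counterexamples correctly. So the submitted hypotheses accept distinct languages, and there are finitely many of them. Hence $\ell$ is bounded. There are then finitely many blanks to record and finitely many pairs to split. By Lemma 6, there are finitely many rounds. ◀

To count queries, it remains to bound the number of nodes. For the rest of this section, let $b$ be the number of blanks of length at most $m$. Every recorded blank is one of these.

▶ **Lemma 8** (Number of nodes). *At the end of the run, $|P|\le(n+b)(m+1)$.*

Proof. The nodes that are not clean lie in $T$, and $|T|\le b(m+1)$. Consider two nodes of the same length that are clean at the end. The later one was added by rule (c), at a time when the earlier one was a clean node. So they are apart. By Lemma 2, there are at most $n$ clean nodes of each length $0,\dots,m$. ◀

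▶ **Theorem 9** (Query complexity). *If a separator exists, then $\mathtt{R}_{\mathrm{short}}$ returns a smallest one after*
$$O\big(k(n+b)^2m^2\log m\big)$$
*queries, where $b$ is the number of blanks of length at most $m$. It makes $O(k(n+b)^2m^2)$ Solver calls and otherwise runs in time polynomial in $k$, $n$, $m$ and $b$.*

Proof. Put $N=(n+b)(m+1)$. The sets $P$, $F$ and $Z$ only grow. Their final sizes satisfy $|P|\le N$, $|F|\le(k+1)N$ and $|Z|\le N$. Rule (b) makes at most $|F||Z|=O(kN^2)$ queries in total.

Every round but the last increases $\ell$, records a new blank, or splits a pair in $F\times P$. A pair is split at most once. So there are at most $1+m+b+|F||P|=O(kN^2)$ rounds. Outside Step 2, a round makes at most one validity query and $O(\log m)$ membership queries. All other operations take time polynomial in the sizes of the record and of $F$. ◀

The proof only counts blanks that are actually recorded, so $b$ may be replaced by their number. Two special cases are immediate.

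▶ **Corollary 10.** *If a separator exists and the number of blanks of length at most $j$ is bounded by a fixed polynomial in $j$, then $\mathrm{poly}(k,n,m)$ queries suffice to learn a smallest separator. If $L_+\cup L_-$ consists of all but $b$ of the words of length at most $L$, then $\mathrm{poly}(k,n,L,b)$ queries suffice.*

### 4.1 Saving Validity Queries

Validity queries are usually the expensive ones. By combining our Learner with the halving algorithm [15], we can make their number independent of $b$.

▶ **Theorem 11.** *If a separator exists, then a deterministic Learner with no bound on its running time finds a smallest one within the query bound of Theorem 9, using at most $m+O(kn\log 2n)$ validity queries.*

Proof. We change Step 4. Let $j$ be the least power of two with $j\ge|H|$. Let $V$ be the set of consistent DFAs with states $1,\dots,j$ and initial state $1$. This set is nonempty. Let $g(w)$ be the majority verdict of $V$ on $w$, with ties resolved to $+$.

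Look for a word $w$ with $|w|\le\ell$ that is not a recorded blank and has $g(w)\neq\hat H(w)$. If there is none, make the validity query and continue as before. If there is one, look up or query $f(w)$. If $f(w)=g(w)$, then $w$ is a counterexample to $\hat H$, and we go to Step 5 with $c=w$. Otherwise we start a new round.

Call a round *halving* if it records a non-blank word on which $g$ is wrong. Such a round removes at least half of $V$. For each $j$ we start with $|V|\le j^{kj}2^j$, so at most $1+j+kj\log_2j$ rounds with that value of $j$ are halving. Summing over the powers of two below $2n$ gives $O(kn\log 2n)$ halving rounds.

When a validity query is made, $\hat H$ agrees with $g$ on all non-blank words of length at most $\ell$. If the query fails, then either $\ell$ increases or the round is halving. This gives the bound on validity queries.

A round that skips Step 5 and is not the last is halving or records a new blank. Also $g$ agrees with the non-blank labels in the record, so every submitted hypothesis is consistent. The proofs of Theorems 7 and 9 therefore apply, with $O(kn\log 2n)$ additional rounds. ◀

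## 5 $\mathtt{R}_{\mathrm{clean}}$: a Learner for Finitely Many Blanks

The quadratic term in Theorem 9 has two sources. Every row is tested on every suffix of a blank, and pairs of rows are split one at a time. We can reduce both costs when the Teacher has finitely many blanks. In this section and the next, $b$ is their total number.

We no longer need to keep the queried words short. The repair can therefore prefer clean words to short ones, which makes the tests on $Z$ unnecessary. In their place we keep a small set $E$ of *columns*, on which every row is tested.

The rows are now $F=P\cup P\Sigma$. Let $\theta\in\{1,2,4,\dots\}$ be least such that at most $\theta^2$ blanks are recorded. A row $u$ is *heavy* if $uz$ is a recorded blank for more than $\theta$ columns $z\in E$. Within a round, these notions also refer to Step 3.

> 1. Set $P\leftarrow\{\varepsilon\}$ and $E\leftarrow\{\varepsilon\}$.
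> 2. Apply the first applicable rule below, until none applies.
>    - (a) If $T\not\subseteq P$, add $T$ to $P$.
>    - (b) If $uz$ is unrecorded for some $u\in F$ and $z\in E$, query it.
>    - (c) If some $u\in F\setminus P$ is apart from every clean node, add $u$ to $P$.
> 3. Get a smallest consistent DFA $H$ from the Solver, and compute its clean repair $\hat H$.
> 4. Make a validity query for $\hat H$. Return $\hat H$ if it succeeds, and let $c$ be the counterexample if it fails.
> 5. Bisect the sequence given by Lemma 14, obtaining adjacent words $uz$ and $vz$. If $f(vz)\neq\square$ and neither $u$ nor $v$ is heavy, add $z$ to $E$. Go to Step 2.

**Figure 2** The Learner $\mathtt{R}_{\mathrm{clean}}$.

Let $R$ be the set of clean nodes after Step 2. For each clean row $u$, choose $\rho(u)\in R$ that is not apart from $u$, taking $\rho(u)=u$ when $u\in R$. This is possible because rule (c) does not apply.

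▶ **Definition 12** (Clean repair). *A state $y$ of $H$ is* settled *if $y=H[u_y]$ for some clean row $u_y$, which we fix. Put $\pi(y)=\rho(u_y)$ if $y$ is settled, and $\pi(y)=y$ otherwise.*

*The states of the* clean repair *$\hat H$ are the unsettled states of $H$ and the words in $R$. Its initial state is $\pi(H[\varepsilon])$. An unsettled state $y$ keeps its verdict and moves on $a$ to $\pi(\delta(y,a))$, where $\delta$ is the transition function of $H$. A state $r\in R$ has verdict $f(r)$ and moves on $a$ to $\rho(ra)$.*

The last clause is well defined. The word $r$ is recorded and clean, so it is not blank, and $ra$ is a clean row.

## 6 Correctness of $\mathtt{R}_{\mathrm{clean}}$

▶ **Lemma 13** (Size of the repair). *At all times the clean nodes are pairwise apart. In every round, $|\hat H|\le|H|\le n$.*

Proof. A clean node other than $\varepsilon$ was added by rule (c), so it is apart from all earlier nodes that are still clean. By Lemma 2, the states $H[r]$ for $r\in R$ are distinct. They are all settled, so $|\hat H|\le|H|$. ◀

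▶ **Lemma 14** (Progress). *From a counterexample $c$ to $\hat H$ one can compute a sequence of at most $|c|+3$ words that starts with $c$ and ends with a word of the opposite label. Any two adjacent words have the form $uz,vz$, where $u$ and $v$ are rows that are not apart, $v$ is clean, and $z$ is a suffix of $c$. Bisecting the sequence records a new blank or splits the resulting rows $u$ and $v$.*

Proof. Write $c=a_1\cdots a_t$, $c_j=a_1\cdots a_j$ and $z_j=a_{j+1}\cdots a_t$. The prefix $c_0$ is a row. If $c_j$ is a row and $H[c_j]$ is unsettled, then $c_j$ is not clean. In that case $c_j$ is a node, so the next prefix is again a row. Moreover, the runs of $H$ and $\hat H$ coincide while they stay in unsettled states.

If the run of $H$ on $c$ met no settled state, then $c$ would be a row. It would be recorded, because $\varepsilon\in E$, and we would have $\hat H(c)=H(c)=f(c)$. This is impossible.

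So let $i$ be least such that $y=H[c_i]$ is settled. Then $c_i$ is a row. For $j\ge i$, the state $r_j=\hat H[c_j]$ lies in $R$, with $r_i=\rho(u_y)$ and $r_{j+1}=\rho(r_ja_{j+1})$. Take the sequence
$$c_iz_i,\quad u_yz_i,\quad r_iz_i,\quad r_{i+1}z_{i+1},\quad\dots,\quad r_t.$$
Its last word has label $f(r_t)=\hat H(c)$. The pairs of rows that occur are $(c_i,u_y)$, then $(u_y,\rho(u_y))$, and then $(r_ja_{j+1},\rho(r_ja_{j+1}))$ for $i\le j<t$. The first pair is not apart by Lemma 2, and the others are not apart by the choice of $\rho$. The second member of each pair is clean.

Bisection gives $f(uz)=f(c)\neq f(vz)$. Since $v$ is clean, $vz$ is either a new blank or has the label opposite to $f(c)$. ◀

The next lemma is the source of the exponent $3/2$. Let $\theta^*\le2\sqrt{b+1}$ be the largest value of $\theta$ during the run.

▶ **Lemma 15** (Few columns and few heavy rows). *At most $\binom n2(2\theta^*+1)$ rounds add a column. At most $2\theta^*(m+1)$ rows are ever heavy.*

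Proof. Fix a separator $A$ with $n$ states. When Step 5 adds $z$, we have $A(uz)\neq A(vz)$. Thus $z$ distinguishes the states $A[u]$ and $A[v]$, and we charge $z$ to this unordered pair. The column is new, since otherwise $u$ and $v$ would already have been apart.

Let $z'$ be an earlier column charged to the same pair. Then $A(uz')\neq A(vz')$. Both words were recorded at Step 3, when $u$ and $v$ were not apart, so at least one of them is blank. Neither row is heavy, so there are at most $2\theta^*$ such columns $z'$. This proves the first bound.

For the second, fix a value of $\theta$. While it is in force, at most $\theta^2$ blanks are recorded. Columns have length at most $m$, so each blank can be written as $uz$ with $z\in E$ in at most $m+1$ ways. Hence at most $\theta(m+1)$ rows are heavy during this period. Now sum over the powers of two up to $\theta^*$. ◀

▶ **Theorem 16.** *Suppose that a separator exists and the Teacher has $b<\infty$ blanks. Then $\mathtt{R}_{\mathrm{clean}}$ returns a smallest separator after*
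$$O\big(k(n+m)^3(b+1)^{3/2}\big)$$
*queries and Solver calls. Its hypotheses have at most $n$ states, and it otherwise runs in time polynomial in $k$, $n$, $m$ and $b$.*

Proof. The discoveries of blanks divide the run into at most $b+1$ periods. The node $\varepsilon$ and the nodes added by rule (c) are clean when added, and they stay clean for the rest of their period. By Lemmas 2 and 13, there are at most $n(b+1)$ of them. All other nodes are prefixes of blanks. So $P$ and $F$ are bounded, and Step 2 always finishes. By Lemma 14 there are finitely many rounds, and by Lemma 13 the output is a smallest separator.

The set $P$ is prefix-closed. Every queried word is a current row followed by at most $m$ letters, so each blank makes rule (a) add at most $m+1$ nodes. Therefore
$$|F|\le(k+1)|P|\le(k+1)(b+1)(n+m+1).$$
By Lemma 15, $|E|=O(n^2\sqrt{b+1})$. Rule (b) makes at most $|F||E|$ queries, which is within the claimed bound.

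Every round but the last records a new blank, adds a column, or splits a heavy row from another row. The number of rounds is thus at most
$$1+b+|E|+2\theta^*(m+1)|F|=O\big(k(n+m)^2(b+1)^{3/2}\big).$$
Each round makes $O(\log m)$ queries outside Step 2. Since $P$ is prefix-closed, all words involved have length at most $|P|+m$, and the bound on running time follows. ◀

## 7 Lower Bounds

We now show that both exponents are forced. A non-blank word $w$ is *critical* for $f$ if changing its label to $\square$ gives a Teacher $f^w$ with a smaller separator. In this section, Teachers return the first counterexample in length-lexicographic order.

▶ **Lemma 17** (Critical words). *Let $W$ be a finite set of critical words for $f$. Suppose that a randomized Learner outputs a smallest separator with probability at least $2/3$ on $f$ and on each $f^w$ with $w\in W$. Then it makes at least $|W|/3$ queries in expectation on $f$.*

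Proof. Fix $w\in W$, and run the Learner on $f$ and on $f^w$ with the same random bits. The two Teachers give the same answers until the run on $f$ queries $w$ or receives $w$ as a counterexample. With probability at least $1/3$ both runs are correct. Their outputs then have different sizes, so one of these two events has occurred. Each query accounts for at most one word of $W$. ◀

### 7.1 A Coloring Gadget

Both constructions use a partial matrix modeled on the reduction from satisfiability to graph coloring [12]. Let $J$ be a finite ordered set, partitioned into one or two nonempty *blocks*. The *colors* are $\star$ and the pairs in $J\times\{0,1\}$. There are $s=2|J|+1$ colors. Each row of the matrix has a list of colors:

- For each color $\gamma$ there is an *anchor* $A_\gamma$, with list $\{\gamma\}$.
- For each $j\in J$ there is a *blocker* $B_j$, with list $\{(j,0),(j,1)\}$.
- For each block $I$ and each $u\in\{0,1\}^I$ there is a *clause* $C_u$, with list $\{\star\}\cup\{(j,u_j):j\in I\}$.

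There is a column $e_\gamma$ for each color $\gamma$, and there are two more columns $d$ and $\top$. The entries are as follows.

| | $e_\gamma$, $\gamma$ in the list | $e_\gamma$, $\gamma$ not in the list | $d$ | $\top$ |
|---|---|---|---|---|
| anchor | $+$ | $-$ | $\square$ | $+$ |
| blocker | $\square$ | $-$ | $+$ | $+$ |
| clause | $\square$ | $-$ | $-$ | $+$ |

Two rows *conflict* if they have opposite non-blank entries in some column. A map on the rows is *proper* if it gives conflicting rows different values.

▶ **Lemma 18.** *A proper map takes at least $s$ values. If it takes exactly $s$, then each block has a clause with the same value as $A_\star$.*

Proof. The anchors conflict pairwise. If there are exactly $s$ values, identify each value with the color of its anchor. The columns $e_\gamma$ force every row to take a color from its list. So $B_j$ takes $(j,x_j)$ for some bit $x_j$. For a block $I$, let $u$ be the restriction of $x$ to $I$. The clause $C_u$ conflicts with every blocker in column $d$, so it must take $\star$. ◀

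Conversely, each $x\in\{0,1\}^J$ defines a coloring $\chi_x$. It gives $A_\gamma$ the color $\gamma$, and $B_j$ the color $(j,x_j)$. It gives $C_u$ the color $(j,u_j)$ for the first $j$ in its block with $u_j\neq x_j$, and $\star$ if there is no such $j$. Exactly one clause of each block gets $\star$.

The *pattern* of a color $\gamma$ under $x$ consists of the columns $e_\gamma$ and $\top$, together with $d$ if $\gamma$ has the form $(j,x_j)$. From the table,
$$\text{a non-blank entry }(p,e)\text{ is }+\text{ exactly when }e\text{ is in the pattern of }\chi_x(p).\tag{3}$$

We will use gadgets with $|J|=O(r)$ for a large parameter $r$. We identify all rows and columns with distinct binary codes of a common length $\lambda=O(r)$. Each code begins with $1$, followed by a constant-length tag for its kind and block. The code of a clause $C_u$ continues with the bits of $u$ and then zeros.

A DFA can read a row and determine its color under $\chi_x$ using $O(r^2)$ states. It uses a trie for the anchors and blockers. For a clause, it stores the position and the first disagreement with $x$. A pattern is recognized with $O(r)$ states.

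Put $h=r^3$. We insert $0^h$ between a row and a column, so that one extra color costs more states than all of this bookkeeping.

### 7.2 The Exponent 3/2

▶ **Theorem 19.** *For all sufficiently large $r$, there is a Teacher over $\{0,1\}$ with $n=O(r^4)$, with $O(r4^r)$ blanks in total, and with at least $8^r$ critical words. Its counterexample to a hypothesis with $q$ states has length $O(qr^4)$.*

Proof. Take blocks $I_1$ and $I_2$ of sizes $2r$ and $r$. Write $C_u$ for the clauses of $I_1$ and $D_v$ for those of $I_2$. For each $v\in\{0,1\}^{I_2}$ add a column $o_v$, coded like a clause but with its own tag. Its entry is $-$ in every row $C_u$, $+$ in the row $D_v$, and $\square$ in all other rows.

Let $f(p0^he)$ be the entry in row $p$ and column $e$. Let $f$ be $-$ on all other words. The original columns contain $O(r4^r)$ blanks, and the new ones contain $O(4^r)$.

*Every separator $H$ has at least $(s+1)(h+1)$ states.* For $0\le i\le h$, let $Q_i=\{H[p0^i]:p\text{ a row}\}$. The word $0^{h-i}\top$ is accepted from each state of $Q_i$. It is rejected from each state of $Q_{i'}$ with $i'\neq i$, because all words of length other than $2\lambda+h$ are negative. So the sets $Q_i$ are disjoint. Each has at least $|Q_h|$ elements, since reading zeros maps it onto $Q_h$.

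The map $p\mapsto H[p0^h]$ is proper for the extended matrix. If it took at most $s$ values, then by Lemma 18 some $C_u$ and $D_v$ would share a value. But they conflict in column $o_v$. Hence $|Q_h|\ge s+1$.

*Each word $C_u0^ho_v$ is critical.* Let $x$ agree with $u$ on $I_1$ and with $v$ on $I_2$. Build a DFA that reads a row, finds its color $\gamma$ under $\chi_x$, and reads $0^h$ along a chain of $h+1$ states reserved for $\gamma$. It then accepts the columns in the pattern of $\gamma$. Of the new columns, it accepts

- none, if $\gamma\in I_1\times\{0,1\}$;
- all, if $\gamma\in I_2\times\{0,1\}$;
- only $o_v$, if $\gamma=\star$.

It rejects everything else. By (3) and the definition of the new columns, its only counterexample is $C_u0^ho_v$. It has $s(h+1)+O(r^2)$ states, which is less than $(s+1)(h+1)$ for large $r$. This gives $4^r\cdot2^r$ critical words.

Changing a DFA's verdict on one word $w$ costs at most $|w|+1$ states, so $n=O(r^4)$. Finally, all blanks have length $2\lambda+h$. Run a shortest counterexample through the product of a $q$-state hypothesis and a smallest separator. No state repeats at positions beyond $2\lambda+h$, since removing the loop would leave a shorter counterexample. Its length is therefore at most $2\lambda+h+qn$. ◀

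### 7.3 The Exponent 2

The next construction places one gadget behind another. The second gadget is reached by one short prefix and by many longer ones. After a longer prefix, its columns lie beyond the length of all labeled words, so the blanks there are not counted.

▶ **Theorem 20.** *For all sufficiently large $r$, there are a length $L=O(r^3)$ and a Teacher over $\{0,1\}$ for which every word longer than $L$ is blank, $O(r2^r)$ words of length at most $L$ are blank, $n=O(r^4)$, and at least $4^r$ words are critical.*

Proof. Take two copies of the gadget with a single block of size $r$, called *outer* and *inner*, with disjoint codes. We mark inner rows and columns with primes. For an outer row $p$, let $\langle p\rangle=1$ if $p=A_\star$, and $\langle p\rangle=0p$ otherwise. No word $\langle p\rangle$ is a prefix of another.

Put $L=2\lambda+2h+1$. All words longer than $L$ are blank, and the others are labeled as follows:

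1. $f(\langle p\rangle0^he)$ is the outer entry in row $p$ and column $e$.
2. $f(10^hp'0^he')$ is the inner entry in row $p'$ and column $e'$.
3. The word $10^hA'_\star0^h$ is positive. The words $10^hC'_v0^h$ and $\langle C_u\rangle0^hA'_\star0^h$ are blank for all $u$ and $v$.
4. All remaining words of length at most $L$ are negative.

There are $O(r2^r)$ blanks of length at most $L$. The $4^r$ words
$$w_{u,v}=\langle C_u\rangle\,0^h\,C'_v\,0^h$$
have length $L$ and are negative.

*Every separator $H$ has at least $(2s+1)(h+1)$ states.* For $0\le i\le h$, let
$$Q_i=\{H[\langle p\rangle0^i]:p\text{ an outer row}\},\qquad Q'_i=\{H[10^hp'0^i]:p'\text{ an inner row}\}.$$
The word $0^{h-i}\top$ is accepted from $Q_i$, and $0^{h-i}\top'$ is accepted from $Q'_i$. Now consider the words
$$\langle p\rangle0^j\top\ \ (j<h),\qquad 10^hp'0^j\top'\ \ (j<h),\qquad\langle p\rangle0^j\top'\ \ (j\le2h).$$
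They have length at most $L$. None is listed in items 1–3, because codes are distinct, have equal length, and begin with $1$. So they are negative.

The first family shows that $Q_{i'}\cap Q_i=\varnothing$ for $i'<i$. The second shows that $Q'_{i'}\cap Q'_i=\varnothing$ for $i'<i$. The third shows that $Q_{i'}\cap Q'_i=\varnothing$ for all $i$ and $i'$. As in Theorem 19, it follows that $|H|\ge(|Q_h|+|Q'_h|)(h+1)$.

By items 1 and 2, the maps $p\mapsto H[\langle p\rangle0^h]$ and $p'\mapsto H[10^hp'0^h]$ are proper. So each takes at least $s$ values. If both took exactly $s$, Lemma 18 would give $u$ and $v$ with
$$H[\langle C_u\rangle0^h]=H[10^h],\qquad H[10^hC'_v0^h]=H[10^hA'_\star0^h].$$
The last state is accepting by item 3. Then $H$ would accept $w_{u,v}$, a contradiction.

*Each $w_{u,v}$ is critical.* Build a DFA that reads $\langle p\rangle$, finds the color $\chi_u(p)$, reads $0^h$ along a chain for that color, and accepts the outer columns in its pattern. At the end of the chain for $\star$, it may also read an inner row $p'$. In that case it finds $\chi_v(p')$ and reads $0^h$ along a second chain for that color. The last state of this chain is accepting exactly when the color is $\star$. From there the DFA accepts the inner columns in the pattern of the color. It rejects everything else.

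By (3), this DFA agrees with items 1 and 2. Only $p\in\{A_\star,C_u\}$ leads into the inner gadget. The words $\langle C_u\rangle0^hp'0^he'$ are longer than $L$, so they are blank. The remaining accepted words are the four words $\langle p\rangle0^hp'0^h$ with $p\in\{A_\star,C_u\}$ and $p'\in\{A'_\star,C'_v\}$. One is the positive word of item 3, two are blank, and the fourth is $w_{u,v}$.

So $w_{u,v}$ is the only counterexample. The DFA has $2s(h+1)+O(r^2)$ states, which is less than $(2s+1)(h+1)$ for large $r$. Correcting it on $w_{u,v}$ shows that $n=O(r^4)$. ◀

▶ **Corollary 21** (Optimality of the exponents). *Let $\eta>0$. Consider randomized Learners over $\{0,1\}$ that output a smallest separator with probability at least $2/3$.*

1. *No such Learner makes $\mathrm{poly}(n,m)\cdot(b+1)^{2-\eta}$ expected queries, where $b$ counts the blanks of length at most $m$. This holds even for finite $L_+$ and $L_-$, and for hypotheses of any size.*
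2. *No such Learner with hypotheses of size $\mathrm{poly}(n)$ makes $\mathrm{poly}(n,m)\cdot(b+1)^{3/2-\eta}$ expected queries on Teachers with $b$ blanks in total.*

Proof. On the Teacher of Theorem 20, $n$ and $m$ are polynomial in $r$ and $b=O(r2^r)$, while Lemma 17 requires $4^r/3$ queries. On the Teacher of Theorem 19, hypotheses of size $\mathrm{poly}(n)$ keep $m$ polynomial in $r$. There $b=O(r4^r)$, while Lemma 17 requires $8^r/3$ queries. ◀

The bound of $8^r/3$ queries itself holds for hypotheses of any size. The restriction in part 2 only stops a Learner from inflating $m$ by submitting a huge automaton whose errors are all very long.

## 8 Related Work

**Learning from incomplete teachers.** Grinchtein, Leucker and Piterman [7] and Leucker and Neider [14] combine incomplete observation tables with SAT solving. Moeller et al. [16] formulate iMAT and prove the theorem that we strengthen. The closest algorithm to ours is $L^\#_\square$ [13], which also uses apartness and asks a solver for a smallest DFA consistent with all observations. It submits that DFA unchanged, and its exponential bound comes from counting automata.

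Stan, Pommellet and Jacquot [19] extend iMAT with inductive constraints, without a guarantee of minimality. They observe that blanks obstruct binary search on counterexamples. In our setting, Lemmas 6 and 14 remove that obstruction. Chen et al. [4] learn minimal separators for regular $L_+$ and $L_-$ using containment queries, which are stronger than validity queries.

**Omitted answers.** Measuring the cost of learning against the amount of omitted information is due to Angluin, Kriķis, Sloan and Turán [2]. They obtain polynomial bounds for DFAs by treating the affected words as finite exceptions. Their goal is a fixed hidden target, or some hypothesis that is correct on the answered words. Here the Learner must in addition use the omissions to make the automaton as small as possible.

**Cover automata.** If exactly the words beyond some length are blank, a separator is a cover automaton [3]. Ipate [11] learns minimal cover automata with polynomially many queries, which corresponds to $b=0$ in the second part of Corollary 10. The use of shortest representatives in Definition 3 comes from this line of work.

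**Certificates and hardness.** Hegedüs [8] and Hellerstein et al. [9] relate query complexity to certificates of non-representability and to majority votes. Theorem 11 and Lemma 17 use arguments of this kind. Graph coloring has long been used to prove that minimization is NP-hard in the presence of unspecified behavior [17] or errors [5]. Our constructions use it differently, to obtain many more critical words than blanks while keeping the automata exponentially smaller than both counts.

## 9 Discussion

We have shown that a smallest separator, when one exists, can be learned from an incomplete Teacher with a number of queries polynomial in the alphabet size, the number of states, the counterexample length, and the number of blanks up to that length. The bounds are useful when blanks are scarce among short words. When most short words are blank, $b$ is exponential in $m$ and the bound of [13] may be better. One can run the Learners in alternation, a query at a time, at the cost of a constant factor.

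Several questions remain. We have not optimized the dependence on $n$ and $m$, and we do not know whether the validity bound of Theorem 11 can be met in deterministic polynomial time with a Solver. Our results all use validity queries, so they leave open the question in [16] of whether a weaker query can guarantee termination. Finally, we have not implemented the Learners, and it would be interesting to see whether repair speeds up existing solver-based tools.
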